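\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}

\newcommand{\cstar}{c_\star}
\newcommand{\MOV}{\mathrm{MoV}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Short Proofs for Constructive Election Control\\with Unknown Preferences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constructive election control through social influence, a controller starts a campaign from a few voters of a network in order to improve the margin of a target candidate.
Abouei Mehrizi, Cor\`o, Cruciani, and D'Angelo studied two models in which each voter is described by a distribution over the candidates.
They proved that the problem is at least as hard to approximate as Densest-$k$-Subgraph if only activated voters change their minds, and that it has a constant factor approximation if every voter who hears the message does.
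We give short proofs of both theorems.
For the first, linearity of expectation over the edges replaces the analysis of live-edge graphs, and the factor lost in the reduction becomes any constant $\beta<1$.
For the second, a two-sided bound on the margin raises the guarantee of their greedy algorithm from $\frac16(1-\frac1e)$ to $\frac14(1-\frac1e)$, both up to an arbitrarily small sampling error.
\end{abstract}

\section{Introduction}

A political message on a social network reaches most of its audience through other users.
A campaign with a small budget may therefore affect many votes, provided that it picks its first recipients well.
How hard is it to pick them?

Wilder and Vorobeychik~\cite{WV18} formalized this question as \emph{election control through social influence}, building on the diffusion models of Kempe et al.~\cite{KKT15}.
The \emph{constructive} problem asks for the largest increase in the \emph{Margin of Victory} ($\MOV$) of a target candidate.
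They approximated it within $\frac13(1-\frac1e)$ for plurality voting and independent cascades.
Cor\`o et al.~\cite{CCDP19} treated scoring rules under the Linear Threshold Model, and Castiglioni et al.~\cite{CFGL21} allowed messages about several candidates and changes to the network.

Abouei Mehrizi et al.~\cite{ACCD19} considered a controller who has only a probability distribution for each vote.
In their \emph{Probabilistic Linear Threshold Ranking} model (PLTR) the campaign shifts the distributions of the voters it activates.
In the relaxed model (R-PLTR) it also shifts those of their out-neighbors.
Their main result separates the two models: PLTR is at least as hard to approximate as Densest-$k$-Subgraph (DkS), while R-PLTR has a constant factor approximation.\footnote{Theorem numbers and comparisons refer to the arXiv text~\cite{ACCD19}. The abstract of the journal version~\cite{ACCD22} announces the same two results; we have not examined its proofs.}

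A related reduction was given earlier by Wang et al.~\cite[Theorem~5]{WYPC16} for \emph{activity maximization}, where an edge pays a reward when both its endpoints are active.
They obtain DkS by setting all influence weights to zero.
This is not possible in PLTR, where the influence weights also determine the rewards.
The weights must be positive, and the work lies in controlling the diffusion that they cause.

\paragraph{Contribution.}
In Section~\ref{sec:hardness} we reprove the hardness theorem~\cite[Theorem~1]{ACCD19}.
We keep the idea of its reduction, which is to put the same small weight on every edge, and we replace the analysis.
The original proof passes to live-edge graphs, estimates the probability of the empty one by a binomial expansion, and bounds the scores in the empty and nonempty cases separately.
We need only one fact about the diffusion, immediate from its definition: a voter who is not a seed is activated with probability at most its total incoming weight.
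Summing this over the edges is enough.

The argument also gives more.
The unspecified constant of~\cite{ACCD19} becomes any $\beta<1$.
Our voters start from uniform distributions, so the instances satisfy the lower bound on probabilities assumed in the model, whereas the original instances have zero entries.
We also cover seed sets that span no edge, for which the multiplicative estimate in the original proof can fail.

In Section~\ref{sec:approximation} we reprove the constructive approximation results~\cite[Theorems~3 and~4]{ACCD19} with better constants.
The earlier proofs, following~\cite{WV18}, keep track of three opponents: the leaders before the campaign, after the computed campaign, and after an optimal one.
We look at one seed set at a time and never need to know who leads.
As in~\cite{ACCD19}, this part uses the submodularity of influence~\cite{KKT15}.
We do not revisit the NP-hardness of exact control in R-PLTR.

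\section{Influence Models and Problem Statement}
\label{sec:models}

\paragraph{Background.}
The \emph{Linear Threshold Model} (LTM)~\cite{KKT15} runs on a directed graph $G=(V,E)$ with $n$ nodes.
Edges have weights $b_{uv}\ge0$, and the weights entering any node sum to at most~$1$.
We put $b_{uv}=0$ if $(u,v)\notin E$.
The nodes draw independent thresholds $t_v$, uniform in $[0,1]$.
Initially a set $S$ of \emph{seeds} is active.
Any other node $v$ becomes active, and stays so, once the weight entering it from active nodes is at least $t_v$.
We write $A\supseteq S$ for the final active set and
\[
x_v:=\sum_{u\in A}b_{uv}\in[0,1]
\]
for the influence received by $v$.
Expectations are taken over the thresholds.

\paragraph{PLTR and R-PLTR Models.}
The following definitions are those of~\cite{ACCD19}.
The nodes are voters, and there are $m\ge2$ candidates, including the target $\cstar$.
Voter $v$ starts with a distribution $\pi_v$ over the candidates.
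When the diffusion ends, an \emph{updated} voter has distribution
\begin{equation}\label{eq:update}
\tilde\pi_v(\cstar)=\frac{\pi_v(\cstar)+x_v}{1+x_v},
\qquad
\tilde\pi_v(c)=\frac{\pi_v(c)}{1+x_v}\quad(c\ne\cstar),
\end{equation}
and any other voter has $\tilde\pi_v=\pi_v$.
In PLTR the updated voters are those in $A$; in R-PLTR all voters are updated.
Initial probabilities and weights of existing edges are assumed to be $\Omega(n^{-\gamma})$ for some constant~$\gamma$.
Our hard instances meet this assumption, and our approximation results do not need it.

\paragraph{Problem Statement.}
The \emph{score} of a candidate is $F(c,S):=\Ex\sum_{v\in V}\tilde\pi_v(c)$, so that $F(c,\emptyset)=\sum_{v\in V}\pi_v(c)$.
Let $M(S):=\max_{c\ne\cstar}F(c,S)$ be the highest score of an opponent.
Given a budget $B$ with $1\le B\le n$, \emph{constructive election control} is the problem of maximizing
\[
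\MOV(S):=\bigl(F(\cstar,S)-M(S)\bigr)-\bigl(F(\cstar,\emptyset)-M(\emptyset)\bigr)
\]
subject to $|S|\le B$.
An $\alpha$-approximation algorithm runs in polynomial time and returns a solution whose value is at least $\alpha$ times the optimum.

\section{Hardness Results}
\label{sec:hardness}

An instance of DkS consists of a simple undirected graph $H$ on $n$ vertices and an integer $k\le n$.
The goal is a set $X$ of $k$ vertices that maximizes the number $q(X)$ of edges with both endpoints in $X$.
In the next theorem the number of voters equals the number of vertices, so $\alpha$ may depend on $n$.

\begin{thrm}\label{thm:hard}
Fix $\beta\in(0,1)$ and $m\ge2$.
If constructive election control in PLTR with $m$ candidates has an $\alpha$-approximation algorithm, then DkS has an $\alpha\beta$-approximation algorithm.
\end{thrm}

\begin{proof}
We may assume that $k\ge2$ and that $H$ has an edge, since otherwise every solution is optimal.
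Choose a rational $\delta\in(0,1]$ with $(1+\delta)^{-2}\ge\beta$, and let $\eps:=\delta/n^3$.
Turn each vertex of $H$ into a voter with the uniform distribution, turn each edge into two opposite edges of weight $\eps$, and set $B:=k$.
The weight entering any voter is at most $n\eps\le\delta\le1$.

Fix a seed set $S$.
All candidates start tied, and by~\eqref{eq:update} each $v\in A$ gives $\cstar$ a lead of $x_v/(1+x_v)$ over every opponent.
Thus
\[
\MOV(S)=\Ex\sum_{v\in A}\frac{x_v}{1+x_v},
\qquad\text{where}\quad
\sum_{v\in A}x_v=2\eps\,q(A)
\quad\text{and}\quad 0\le x_v\le\delta .
\]
An edge of $H$ inside $S$ always lies inside $A$.
Any other edge has an endpoint $v\notin S$, and it can lie inside $A$ only if $t_v\le n\eps$, an event of probability $n\eps$.
Summing over the at most $n^2$ edges gives $q(S)\le\Ex\,q(A)\le q(S)+\delta$.
Therefore
\begin{equation}\label{eq:key}
\frac{q(S)}{1+\delta}\;\le\;\frac{\MOV(S)}{2\eps}\;\le\;q(S)+\delta .
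\end{equation}

Now let $S$ be an $\alpha$-approximate seed set and let $S^*$ be optimal for DkS.
If $S$ spans an edge, extend it to a set $T$ of $k$ vertices; otherwise let $T$ be any $k$ vertices that span an edge.
In both cases $q(T)\ge\max\{q(S),1\}$, so~\eqref{eq:key} yields
\[
(1+\delta)\,q(T)\;\ge\;q(S)+\delta\;\ge\;\frac{\MOV(S)}{2\eps}\;\ge\;\alpha\,\frac{\MOV(S^*)}{2\eps}\;\ge\;\frac{\alpha\,q(S^*)}{1+\delta}.
\]
Hence $q(T)\ge\alpha\beta\,q(S^*)$.
\end{proof}

The conditional lower bounds of~\cite{ACCD19} follow from Theorem~\ref{thm:hard} just as they do from the original theorem.
In particular, Manurangsi~\cite{Man17} showed that the Gap Exponential Time Hypothesis (Gap-ETH) excludes an $n^{-f(n)}$-approximation for DkS for every $f\in o(1)$.
The same implication holds for PLTR, since a constant factor can be absorbed into $f$.

However, a recent preprint~\cite{Ope26} gives a refutation of ETH, and with it of Gap-ETH, which makes that implication vacuous.
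The revised version of Manurangsi's paper assumes instead \emph{Almost-ETH}: for no constant $\zeta>0$ can 3SAT on $N$ variables be solved in time $O(2^{N^{1-\zeta}})$.
Under this hypothesis, DkS has no deterministic $2^{-(\log n)^{1-\xi}}$-approximation algorithm for any constant $\xi\in(0,1)$~\cite{Man26}.
Apply this with $\xi/2$ in place of $\xi$, to absorb $\beta$.
Theorem~\ref{thm:hard} then gives the same bound, under Almost-ETH, for constructive election control in PLTR, even with two candidates.

\section{Approximation Results}
\label{sec:approximation}

We first compare the margin with the gain of the target, $g(S):=F(\cstar,S)-F(\cstar,\emptyset)$, and then compare the gain with a weighted influence function.
The use of $g$ as a substitute for the margin is due to Wilder and Vorobeychik~\cite{WV18}, as is the observation that no opponent loses more than $g$.
Applying that observation to a single seed set improves the ratio $\alpha/3$ of~\cite[Theorem~3]{ACCD19}.

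\begin{thrm}\label{thm:gain}
In both PLTR and R-PLTR, every seed set satisfies $g(S)\le\MOV(S)\le2g(S)$.
Hence an $\alpha$-approximation for maximizing $g$ is an $\frac\alpha2$-approximation for constructive election control.
\end{thrm}

\begin{proof}
By~\eqref{eq:update} no opponent's score rises, and the scores always sum to $n$.
So the score of each opponent falls by an amount in $[0,g(S)]$, and the same is true of the maximum of these scores.
Since $\MOV(S)=g(S)+M(\emptyset)-M(S)$, the claim follows.
\end{proof}

\paragraph{Constructive Election Control in R-PLTR.}
Algorithm~\ref{alg:greedy} and the weights it uses are those of~\cite{ACCD19}:
\[
w(u):=\sum_{v\in V}b_{uv}\bigl(1-\pi_v(\cstar)\bigr),
\qquad
\sigma_w(S):=\Ex\sum_{u\in A}w(u).
\]
We rely on two classical facts.
In LTM, $\sigma_w$ is monotone and submodular for all nonnegative node weights~\cite{KKT15}.
For a monotone submodular function that vanishes on $\emptyset$, $B$ greedy steps reach at least $1-\frac1e$ times the maximum over sets of size at most $B$~\cite{NWF78}.

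\begin{algorithm}[ht]
\caption{\textsc{GreedyScore}}\label{alg:greedy}
\begin{algorithmic}[1]
\State $S\gets\emptyset$
\For{$i=1,\dots,B$}
\State add to $S$ a voter $u\notin S$ that maximizes $\sigma_w(S\cup\{u\})$
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{thrm}\label{thm:greedy}
For constructive election control in R-PLTR, Algorithm~\ref{alg:greedy} with exact values of $\sigma_w$ achieves ratio $\frac14(1-\frac1e)$.
For any $\eta>0$, with sampled values it achieves ratio $\frac14(1-\frac1e-\eta)$ with probability at least $1-\frac1n$, in time polynomial in the input size and $1/\eta$.
\end{thrm}

\begin{proof}
All voters are updated, so~\eqref{eq:update} and an exchange of sums give
\[
g(S)=\Ex\sum_{v\in V}\frac{(1-\pi_v(\cstar))\,x_v}{1+x_v},
\qquad
\sigma_w(S)=\Ex\sum_{v\in V}(1-\pi_v(\cstar))\,x_v .
\]
The denominators lie in $[1,2]$.
By Theorem~\ref{thm:gain}, therefore, $\frac12\sigma_w\le\MOV\le2\sigma_w$.
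If $S$ is the greedy set and $S^*$ maximizes $\MOV$ within the budget, then
\[
\MOV(S)\ge\tfrac12\sigma_w(S)\ge\tfrac12\bigl(1-\tfrac1e\bigr)\sigma_w(S^*)\ge\tfrac14\bigl(1-\tfrac1e\bigr)\MOV(S^*).
\]

The sampling argument is standard.
Let $\sigma^*:=\max_{|X|\le B}\sigma_w(X)$.
Seeding $u$ alone shows that $w(u)\le\sigma^*$, so one simulation of the diffusion returns a value in $[0,n\sigma^*]$.
By Hoeffding's inequality, $O(n^2B^2\eta^{-2}\log n)$ simulations per evaluation make all of the at most $n^2$ evaluations accurate to within $\eta\sigma^*/(2B)$, with probability at least $1-\frac1n$.
By monotonicity and submodularity, the best voter to add closes at least a $1/B$ fraction of the current gap $d=\sigma^*-\sigma_w(S)$.
So each step leaves a gap of at most $(1-\frac1B)d+\eta\sigma^*/B$, and after $B$ steps $\sigma_w(S)\ge(1-\frac1e-\eta)\sigma^*$.
Using this in the last display proves the second claim.
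\end{proof}

\paragraph{Destructive Election Control in R-PLTR.}
We make no corresponding claim for the destructive variant, because the guarantee stated for it in~\cite[Theorem~5]{ACCD19} fails with three candidates.
In that variant $x_v/(m-1)$ is added to each opponent's probability before normalizing, and the objective is the increase in the best opponent's lead over $\cstar$.
The algorithm uses $w(u)=\sum_v b_{uv}\pi_v(\cstar)$.

Take $B=1$ and two disjoint edges $(u,v)$ and $(u',v')$ of weight~$1$.
Listing $\cstar$ first, let $\pi_u=\pi_v=(0.2,0.7,0.1)$ and $\pi_{u'}=\pi_{v'}=(0.1,0.4,0.5)$.
The initial scores are $(0.6,2.2,1.2)$.
The algorithm picks $u$, which gives scores $(0.5,2.1,1.4)$ and value~$0$.
Picking $u'$ gives $(0.55,2.25,1.2)$ and value~$0.1$.

\section{Conclusions and Future Work}

In both proofs the margin is estimated by counting weighted edges.
In PLTR an edge counts when both its endpoints are active, which leads to DkS.
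In R-PLTR it counts as soon as its tail is active, which leads to weighted influence maximization.
The hard instances have very little influence entering each voter.
It would be interesting to determine the approximability of PLTR when all edge weights are bounded below by a constant, and that of destructive control in R-PLTR with three or more candidates.

\end{document}
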